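# Adaptive Laguerre estimation in inverse problems without Talagrand's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the two adaptation theorems of Comte and Genon-Catalot (2017). A density $f\in\mathbb L^2(\mathbb R^+)$ of variables $X_i$ is estimated by penalized projection on the Laguerre basis. The observations are either $Y_i=X_iU_i$, with $U_i$ uniform and $\mathbb E(X_1)<\infty$, or $Z_i=X_i+V_i$, with $V_i\ge0$ of known bounded density $f_V$. The estimators, the form of the penalties and the collections of models are unchanged. The proof treats each coefficient separately, and the bound $e^x\le1+x+x^2$ on $[-1,1]$ takes the place of Talagrand's inequality. The oracle inequalities hold with leading constant $5/2$ when the penalty constant is at least $192$ in the first model and at least $64(4\vee\|f_V\|_\infty)$ in the second. An example shows that the latter threshold cannot be replaced by an absolute constant.

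**Keywords.** Deconvolution. Laguerre basis. Model selection. Multiplicative censoring. Oracle inequality.

**MSC2020.** 62G07

## 1. Introduction

The purpose of this paper is to give one short proof of the two adaptation results, Theorems 4.1 and 5.1, of Comte and Genon-Catalot (2017), hereafter [CGC]. Throughout, $X_1,\dots,X_n$ are i.i.d. nonnegative variables with unknown density $f\in\mathbb L^2(\mathbb R^+)$. They are observed through an i.i.d. noise which is independent of them.

In the first model, the data are
$$Y_i=X_iU_i,\qquad i=1,\dots,n,\tag{1}$$
with $U_i$ uniform on $[0,1]$. This is the multiplicative censoring of Vardi (1989). The Laguerre estimator is studied in Belomestny *et al.* (2016), and the variance bound and penalty used when $X_1$ has a finite mean come from Comte and Dion (2017).

In the second model, the data are
$$Z_i=X_i+V_i,\qquad i=1,\dots,n,\tag{2}$$
where $V_i\ge0$ has a known bounded density $f_V$. The estimator is that of Mabon (2017). It uses the triangular form of convolution in the Laguerre basis, as do Comte *et al.* (2017) in regression.

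In both cases, [CGC] prove that a penalized choice of the dimension achieves the best sum of squared bias and penalty, up to a constant factor and a term of order $1/n$. Their proof introduces a contrast process, bounds its supremum over the unit ball of each model by Talagrand's inequality, and sums over the models. All proofs of these two results known to us follow that route. The same inequality is used for related estimators, for instance by Brenner Miguel *et al.* (2020).

We observe that no supremum needs to be controlled. Both penalties contain a logarithmic factor, and this makes them large enough to be shared out among the coefficients. Each squared coefficient error exceeds its share by an amount whose expectation is summable, as a one-dimensional exponential moment shows. The dependence between coefficients plays no role. Apart from three textbook facts about Laguerre functions, the proof of the two theorems uses no outside result.

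The ingredients have a history. Bounding coefficients one at a time by a Bernstein-type estimate is the standard method for thresholding estimators: see Donoho *et al.* (1996) and Reynaud-Bouret *et al.* (2011) for densities. For thresholding in inverse problems, see Rochet (2011) and, in the Laguerre basis, Vareschi (2013). The link between thresholding and penalization is described by Birgé and Massart (1997). Reducing a selection problem to the excess of the noise over the penalty is also classical, see that paper and Cavalier and Golubev (2006). Our contribution is to show that these elementary tools suffice for the procedures of [CGC], over their whole collections of models.

Section 2 recalls the basis. Section 3 states a general oracle inequality, which Sections 4 and 5 apply to Models (1) and (2). The two theorems keep the numbers they have in [CGC]. Section 6 contains remarks, and Section 7 the proofs. The Appendix gives an example concerning the penalty constant, which is not needed for the two theorems.

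## 2. About the Laguerre basis

Let $\|\cdot\|$ be the norm of $\mathbb L^2(\mathbb R^+)$, let $L_j$ be the $j$th Laguerre polynomial, and put $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$ for $x\ge0$, with $\varphi_{-1}=0$. We use three classical facts (Abramowitz and Stegun (1964), Chapter 22; Szegő (1975), Chapter V). The family $(\varphi_j)_{j\ge0}$ is an orthonormal basis of $\mathbb L^2(\mathbb R^+)$, it satisfies $|\varphi_j|\le\sqrt2$, and for $|z|<1$,
$$G(x,z):=\sum_{j\ge0}\varphi_j(x)z^j=\frac{\sqrt2}{1-z}\,e^{-xs(z)},\qquad s(z)=\frac{1+z}{1-z}.\tag{3}$$
We write $a_j(h)=\int_0^\infty h\varphi_j$ and $f_m=\sum_{j<m}a_j(f)\varphi_j$. The following properties are well known. We derive them from (3) in Section 7.1.

**Lemma 2.1.**

1. *For $j\ge0$, we have $\|\varphi_j'\|^2=4j+1$ and $\sup_{x\ge0}|(x\varphi_j(x))'|\le\sqrt2(j+1)$.*
2. *In Model (2), put $g_k=2^{-1/2}(a_k(f_V)-a_{k-1}(f_V))$. Then $g_0>0$, and the density $f_Z$ of $Z_1$ satisfies $a_j(f_Z)=\sum_{k\le j}g_{j-k}a_k(f)$.*

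## 3. Adaptive estimation from unbiased coefficients

Let $\xi_1,\dots,\xi_n$ be i.i.d. observations, and let $\psi_j$ be bounded measurable functions such that $\mathbb E\psi_j(\xi_1)=a_j(f)$. Define
$$\hat a_j=\frac1n\sum_{i=1}^n\psi_j(\xi_i),\qquad \hat f_m=\sum_{j<m}\hat a_j\varphi_j.\tag{4}$$
Given a nonempty finite set $\mathcal M$ of positive integers, with largest element $N$, select
$$\hat m\in\arg\min_{m\in\mathcal M}\big(-\|\hat f_m\|^2+\mathrm{pen}(m)\big).\tag{5}$$

**Proposition 3.1.** *Suppose that numbers $v_j>0$ and $\ell_j\ge0$ satisfy, for all $j<N$ and $m\in\mathcal M$,*
$$\text{(a)}\ \ \mathbb E\psi_j^2(\xi_1)\le v_j,\qquad \text{(b)}\ \ \|\psi_j\|_\infty^2\,\ell_j\le nv_j,\qquad \text{(c)}\ \ \mathrm{pen}(m)\ge\frac{32}n\sum_{j<m}v_j\ell_j.$$
*Then*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le\min_{m\in\mathcal M}\Big(2\|f-f_m\|^2+\frac52\,\mathrm{pen}(m)\Big)+\frac8n\sum_{j<N}v_je^{-\ell_j}.$$

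## 4. Adaptive estimation of $f$ from the $Y_i$'s

In Model (1), let $\hat f_m$ be given by (4) with $\xi_i=Y_i$ and
$$\psi_j(y)=(y\varphi_j(y))'=\varphi_j(y)+y\varphi_j'(y).$$
Write $\mu=\mathbb E(Y_1)$, and let $\hat m$ be given by (5) with
$$\mathcal M_n=\{m\ge1:\ m\le\sqrt n\},\qquad \mathrm{pen}(m)=\kappa\,\frac{m\log(m+2)}n\,(1+2\mu m).$$

**Theorem 4.1.** *Assume that $f\in\mathbb L^2(\mathbb R^+)$ and $\mathbb E(X_1)<\infty$. For all $\kappa\ge192$ and $n\ge1$,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le\min_{m\in\mathcal M_n}\Big(2\|f-f_m\|^2+\frac52\,\mathrm{pen}(m)\Big)+\frac{C(\mu)}n,$$
*where $C(\mu)$ is finite and depends on $\mu$ only.*

This contains Theorem 4.1 of [CGC], where the leading constant is $4$ and the proof takes $\kappa\ge1600$.

## 5. Adaptive estimation of $f$ from the $Z_i$'s

In Model (2), let $\mathbf V_m=(g_{j-k}\mathbf 1_{k\le j})_{0\le j,k<m}$. This matrix is invertible because $g_0>0$. The estimator is
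$$\tilde f_m=\sum_{j<m}\tilde a_j\varphi_j,\qquad (\tilde a_j)_{j<m}=\mathbf V_m^{-1}\Big(\frac1n\sum_{i=1}^n\varphi_j(Z_i)\Big)_{j<m}.\tag{6}$$
Let $\Delta_m=\|\mathbf V_m^{-1}\|_F^2$ be the sum of the squared entries of $\mathbf V_m^{-1}$, and set
$$\widetilde{\mathcal M}_n=\Big\{m\ge1:\ m\le\frac n{\log(2+n)},\ \Delta_m\le n\Big\},\qquad \widetilde{\mathrm{pen}}(m)=\kappa\,\frac{\Delta_m\log(2+\Delta_m)}n.$$
Let $\tilde m$ minimize $-\|\tilde f_m\|^2+\widetilde{\mathrm{pen}}(m)$ over $\widetilde{\mathcal M}_n$. For $\tilde m$ to be defined, $n$ must be large enough that this set is nonempty.

**Theorem 5.1.** *Assume that $f\in\mathbb L^2(\mathbb R^+)$ and $A:=4\vee\|f_V\|_\infty<\infty$. For all $\kappa\ge64A$ and all $n$ with $\widetilde{\mathcal M}_n\neq\emptyset$,*
$$\mathbb E\|\tilde f_{\tilde m}-f\|^2\le\min_{m\in\widetilde{\mathcal M}_n}\Big(2\|f-f_m\|^2+\frac52\,\widetilde{\mathrm{pen}}(m)\Big)+\frac{4A}n.$$

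The statement of Theorem 5.1 in [CGC] calls the threshold for $\kappa$ numerical, and does not repeat the boundedness of $f_V$ assumed in their Proposition 5.1. Their proof uses that assumption, and gives a threshold proportional to the known quantity $2\vee\|f_V\|_\infty$ (see their Lemma 8.2). We have made both points explicit. The dependence on $f_V$ cannot be removed.

**Proposition 5.1.** *For every $\kappa>0$, there are a bounded density $f_V$, an exponential density $f$ and a sequence of sample sizes $n\to\infty$ along which*
$$\mathbb E\|\tilde f_{\tilde m}-f\|^2\ge n^{-1/4},\qquad \min_{m\in\widetilde{\mathcal M}_n}\big(\|f-f_m\|^2+\widetilde{\mathrm{pen}}(m)\big)=O(n^{-1/2}\log n).$$

Lower bounds on tuning constants in the same spirit are known for thresholding, see Reynaud-Bouret *et al.* (2011).

## 6. Concluding remarks

Each model enters the proof only through a second moment and a uniform bound for the functions $\psi_j$. The second moments are computed as in Sections 8.3 and 8.6 of [CGC], where they give the risk at a fixed dimension. Passing from a fixed dimension to the selected one then costs only the two steps of Section 7.2.

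The logarithm in the penalties is what makes the series $\sum_jv_je^{-\ell_j}$ converge. Our argument therefore does not give the inequality with penalty $\kappa m/n$ that [CGC] quote from the literature for direct observations. We also do not treat the two combined models of their Section 6, for which adaptation is announced without proof.

## 7. Proofs

### 7.1. Proof of Lemma 2.1

Differentiating (3) gives
$$\partial_xG=-sG,\qquad 2\,\partial_x(xG)=(1-z^2)\,\partial_zG+(1-z)G.$$
Since $s=1+2\sum_{k\ge1}z^k$, comparing coefficients of $z^j$ yields
$$\varphi_j'=-\varphi_j-2\sum_{k<j}\varphi_k,\qquad 2(x\varphi_j)'=(j+1)\varphi_{j+1}+\varphi_j-j\varphi_{j-1}.$$
Part 1 follows from orthonormality and $|\varphi_k|\le\sqrt2$.

The same bound allows us to take expectations term by term in (3). Thus
$$g(z):=\sum_{k\ge0}g_kz^k=\frac{1-z}{\sqrt2}\,\mathbb EG(V_1,z)=\mathbb Ee^{-s(z)V_1},\tag{7}$$
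and $g_0=\mathbb Ee^{-V_1}>0$. By (3) and independence, $\mathbb EG(Z_1,z)=g(z)\,\mathbb EG(X_1,z)$. Comparing coefficients gives Part 2. □

### 7.2. Proof of Proposition 3.1

Write $a_j=a_j(f)$ and $\varepsilon_j=\hat a_j-a_j$.

**Step 1: one coefficient.** We show that, for $j<N$,
$$\mathbb E\Big(\varepsilon_j^2-\frac{8v_j\ell_j}n\Big)_+\le\frac{4v_je^{-\ell_j}}n.\tag{8}$$
Drop the index $j$. If $\ell\le1$, then (8) follows from $\mathbb E\varepsilon^2\le v/n$.

If $\ell>1$, put $t=\sqrt{\ell/(nv)}$ and $T=nt\varepsilon$. By (b), $|t\psi|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, (a) gives
$$\mathbb Ee^{\pm t\psi(\xi_1)}\le1\pm ta+t^2v\le e^{\pm ta+\ell/n}.$$
By independence, $\mathbb Ee^{\pm T}\le e^\ell$, so $\mathbb Ee^{|T|}\le2e^\ell$. As $y^2\le e^y$ for $y\ge0$,
$$T^2\le8\ell^2+2(|T|-2\ell)_+^2\le8\ell^2+2e^{|T|-2\ell}.$$
Hence $\mathbb E(T^2-8\ell^2)_+\le4e^{-\ell}$. Multiplying by $v/(n\ell)$, which is at most $v/n$, gives (8).

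**Step 2: a deterministic comparison.** Put
$$B_k=\sum_{j\ge k}a_j^2,\qquad Q_k=\sum_{j<k}\varepsilon_j^2,\qquad R=\sum_{j<N}\Big(\varepsilon_j^2-\frac{8v_j\ell_j}n\Big)_+.$$
Then $\|\hat f_k-f\|^2=B_k+Q_k$ and, by (c),
$$4Q_k\le\mathrm{pen}(k)+4R\qquad\text{for all }k\in\mathcal M.\tag{9}$$
Fix $m\in\mathcal M$.

If $\hat m\le m$, then (5) gives $\sum_{\hat m\le j<m}\hat a_j^2\le\mathrm{pen}(m)$. Using $a_j^2\le2\hat a_j^2+2\varepsilon_j^2$ for these $j$, and then (9), we get
$$B_{\hat m}+Q_{\hat m}\le B_m+2\,\mathrm{pen}(m)+2Q_m\le B_m+\tfrac52\,\mathrm{pen}(m)+2R.$$

If $\hat m>m$, then (5) and $\hat a_j^2\le2a_j^2+2\varepsilon_j^2$ give
$$\mathrm{pen}(\hat m)\le\mathrm{pen}(m)+\sum_{m\le j<\hat m}\hat a_j^2\le\mathrm{pen}(m)+2B_m+2Q_{\hat m}.$$
Inserting this in (9) with $k=\hat m$ yields $Q_{\hat m}\le B_m+\frac12\mathrm{pen}(m)+2R$. Moreover, $B_{\hat m}\le B_m$.

In both cases,
$$\|\hat f_{\hat m}-f\|^2\le2B_m+\tfrac52\,\mathrm{pen}(m)+2R.$$
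Take expectations and apply (8). □

### 7.3. Proof of Theorem 4.1

Given $X_1=x>0$, the variable $Y_1$ is uniform on $[0,x]$. Since $\psi_j=(y\varphi_j)'$ and $\psi_j^2=(y\varphi_j^2)'+y^2(\varphi_j')^2$, Lemma 2.1 gives
$$\mathbb E[\psi_j(Y_1)\mid X_1=x]=\varphi_j(x),$$
$$\mathbb E[\psi_j^2(Y_1)\mid X_1=x]=\varphi_j^2(x)+\frac1x\int_0^xy^2\varphi_j'(y)^2\,dy\le2+x(4j+1).$$
So $\mathbb E\psi_j(Y_1)=a_j(f)$. We apply Proposition 3.1 with
$$v_j=2+2\mu(4j+1),\qquad \ell_j=\min\{v_j/2,\ 3\log(j+2)\}.$$

Condition (a) holds because $\mathbb E(X_1)=2\mu$. For $j<N\le\sqrt n$, we have $\|\psi_j\|_\infty^2\le2(j+1)^2\le2n$ and $\ell_j\le v_j/2$, which gives (b). Condition (c) holds for $\kappa\ge192$, because
$$\sum_{j<m}v_j\ell_j\le3\log(m+2)\cdot2m(1+2\mu m).$$
Finally,
$$8\sum_{j<N}v_je^{-\ell_j}\le8\sum_{j\ge0}v_j\big(e^{-v_j/2}+(j+2)^{-3}\big)=:C(\mu).$$
This series converges, since $v_j$ is affine in $j$ with slope $8\mu>0$. □

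### 7.4. Proof of Theorem 5.1

Write $1/g(z)=\sum_kw_kz^k$ near $z=0$. Then $\mathbf V_m^{-1}=(w_{j-k}\mathbf 1_{k\le j})_{0\le j,k<m}$. So (6) has the form (4), with $\xi_i=Z_i$ and
$$\psi_j=\sum_{k\le j}w_{j-k}\varphi_k,$$
and $\mathbb E\psi_j(Z_1)=a_j(f)$ by Lemma 2.1. Put $\sigma_j=\|\psi_j\|^2=\sum_{k\le j}w_k^2>0$, so that $\Delta_m=\sum_{j<m}\sigma_j$, with $\Delta_0=0$. We apply Proposition 3.1 with
$$v_j=A\sigma_j,\qquad \ell_j=2\log(2+\Delta_{j+1}).$$

Condition (a) holds because $f_Z=f\star f_V\le\|f_V\|_\infty$. By the Cauchy–Schwarz inequality, $\|\psi_j\|_\infty^2\le2(j+1)\sigma_j$. Since $N\in\widetilde{\mathcal M}_n$, we get, for $j<N$,
$$\|\psi_j\|_\infty^2\,\ell_j\le4\sigma_jN\log(2+n)\le4n\sigma_j\le nv_j,$$
which is (b). Condition (c) holds for $\kappa\ge64A$, because $\sum_{j<m}v_j\ell_j\le2A\Delta_m\log(2+\Delta_m)$. Finally,
$$8\sum_{j<N}v_je^{-\ell_j}=8A\sum_{j<N}\frac{\Delta_{j+1}-\Delta_j}{(2+\Delta_{j+1})^2}\le8A\sum_{j<N}\Big(\frac1{2+\Delta_j}-\frac1{2+\Delta_{j+1}}\Big)\le4A.\qquad\square$$

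## Appendix A. Proof of Proposition 5.1

We use the Berry–Esseen theorem in the following form. For bounded i.i.d. variables with positive variance, the distribution function of the standardized sum of $n$ terms is uniformly within $O(n^{-1/2})$ of the standard normal one.

**The example.** Let $X^0$ have density $e^{-x}$, and let $V^0$, independent of $X^0$, have the bounded density $(1+64x^3/6)e^{-x}/65$. The Laplace transform of $V^0$ is
$$\Lambda(u)=\frac{(1+u)^3+64}{65(1+u)^4}.$$
Its zeros are $-5$, $\zeta=1+2\sqrt3\,\mathrm i$ and $\bar\zeta$, all simple. Since $\Lambda(\zeta)=0$, the bounded variable $\operatorname{Re}e^{-\zeta(X^0+V^0)}$ is centered. Let $\tau^2>0$ be its variance, and set
$$K=2|\Lambda'(\zeta)|^{-2},\qquad \lambda=2+8K\kappa/\tau^2,\qquad X_1=X^0/\lambda,\qquad V_1=V^0/\lambda.$$
All $O(\cdot)$ and $o(\cdot)$ terms below are deterministic, and may depend on $\kappa$.

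**The size of $\Delta_M$.** By (7), $g(z)=\Lambda(s(z)/\lambda)$. This rational function is bounded by $1$ on the closed unit disc. Its zeros are simple and lie at
$$z_0=\frac{\lambda\zeta-1}{\lambda\zeta+1},\qquad \bar z_0,\qquad 1,\qquad \frac{5\lambda+1}{5\lambda-1}.$$
Put $\rho=|z_0|<1$. Then
$$\frac{1-\rho^2}{|1-z_0|^2}=\operatorname{Re}s(z_0)=\lambda,\qquad |g'(z_0)|=\frac{2|\Lambda'(\zeta)|}{1-\rho^2}.\tag{10}$$
The partial fraction expansion of $1/g$ gives $|w_k|\le2\rho^{-k-1}/|g'(z_0)|+O(1)$. Since $\sum_{l\ge1}l\rho^{2l-2}=(1-\rho^2)^{-2}$, we obtain, for large $M$,
$$\Delta_M=\sum_{l=1}^Ml\,w_{M-l}^2\le\big(|\Lambda'(\zeta)|^{-2}+o(1)\big)\rho^{-2M}\le K\rho^{-2M}.$$
Take $n=\lceil K\rho^{-2M}\rceil$ with $M\to\infty$. For large $M$, the set $\widetilde{\mathcal M}_n$ contains $1,\dots,M$, and $\widetilde{\mathrm{pen}}(M)\le\kappa\log(2+n)$.

**The oracle term.** By (3), $a_j(f)=\sqrt2\lambda\theta^j/(\lambda+1)$ with $\theta=(\lambda-1)/(\lambda+1)$. Moreover,
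$$\theta^2\le\frac{(\lambda-1)^2+12\lambda^2}{(\lambda+1)^2+12\lambda^2}=\rho^2.$$
For $m=\lfloor M/2\rfloor$, the squared bias is therefore $O(\rho^M)=O(n^{-1/2})$, and the penalty is $O(n^{-1/2}\log n)$.

**The risk.** Let $\hat G(z)=n^{-1}\sum_iG(Z_i,z)$ and $P(z)=\sum_{j<M}\tilde a_jz^j$. By (6), the first $M$ Taylor coefficients of $\hat G$ and $gP$ agree. The coefficients of $\hat G$ are bounded by $\sqrt2$. Those of $gP$ have $\ell^2$-norm at most $\|\tilde f_M\|$, by Parseval's identity and $|g|\le1$. As $g(z_0)=0$,
$$|\hat G(z_0)|=|(\hat G-gP)(z_0)|\le\rho^M\Big(\frac{\sqrt2}{1-\rho}+\frac{\|\tilde f_M\|}{\sqrt{1-\rho^2}}\Big).$$
Set $T_n=(\tau\sqrt n)^{-1}\sum_i\operatorname{Re}e^{-\zeta\lambda Z_i}$. By (3) and (10),
$$\sqrt{1-\rho^2}\,|\hat G(z_0)|\ge\tau\sqrt{2\lambda/n}\,|T_n|.$$
Since $\rho^{-2M}\ge n/(2K)$ for large $M$, it follows that
$$\|\tilde f_M\|\ge\tau\sqrt{\lambda/K}\,|T_n|-O(1)\ge\sqrt{8\kappa}\,|T_n|-O(1).$$

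By the Berry–Esseen theorem, the event $\{T_n\ge\frac12\sqrt{\log n}\}$ has probability $n^{-1/8+o(1)}$. On this event, the definition of $\tilde m$ gives
$$\|\tilde f_{\tilde m}\|^2\ge\|\tilde f_M\|^2-\widetilde{\mathrm{pen}}(M)\ge(\kappa-o(1))\log n.$$
Hence $\|\tilde f_{\tilde m}-f\|\ge1$ on this event for large $M$, and the risk is at least $n^{-1/4}$. □
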